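# Memory, Labels and Regret in Context-Driven Stream Mining

Claude

*Autonomous unpublished manuscript*

***Abstract*— A stream mining system learns which of $K$ classifiers to trust in each context, pays a price $c$ for each true label, and carries only $S$ bits from one image to the next. We determine its minimax regret, up to logarithmic factors in the regret and the memory, for all $K\ge2$, $c$, $S$, every known horizon and every totally bounded metric space of contexts. We assume a stationary source whose classifier accuracies are Lipschitz in a known metric. When the memory is too small for a full table of accuracies, the number of images needed grows quadratically with the number of distinguishable contexts. The number of labels needed grows only linearly, because a randomized schedule can lend the same memory to different contexts in turn. This saving is available whenever the arrival process cannot observe which labels are bought. If it can, the label requirement is quadratic as well. The two kinds of arrivals have the same minimax rate when labels are free or memory is unlimited, and can have polynomially different rates otherwise.**

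***Index Terms*— Stream mining, active learning, contextual experts, bounded memory, minimax regret.**

## I. Introduction

Tekin and van der Schaar [1] introduced the contextual experts problem with costly labels. Images reach an image mining system (IMS) together with contexts. The IMS has a collection of classifiers whose accuracies are unknown smooth functions of the context, and it learns about them by buying labels. For $\alpha$-Hölder accuracies on $[0,1]^D$, their algorithms UPCE and APCE have regret $\tilde O(T^{(2\alpha+D)/(3\alpha+D)})$.

Two premises motivate that work. The stream is mined without being stored, and a single label evaluates all classifiers at once. These premises are in tension. To profit from the second, UPCE keeps a statistic for every classifier in every cell of the context space. This table is about $K$ times larger than the decision rule being learned. We ask how much of it is necessary, and what it costs in images and labels to do without it.

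Let $N$ be the number of contexts that are distinguishable at accuracy $\varepsilon$. Up to logarithmic factors, we show that average regret $\varepsilon$ is attainable exactly when three conditions hold: $S\ge N$, the horizon is at least the number of images in Table I, and the labels in Table I cost at most $\varepsilon T$.

**Table I. Resources for average regret $\varepsilon$**

| Arrival process | Images | Labels |
|---|---|---|
| Cannot observe purchases | $\frac N{\varepsilon^2}\left(1+\frac{NK}S\right)$ | $\frac N{\varepsilon^2}\left(1+\frac KS\right)$ |
| Can observe purchases | $\frac N{\varepsilon^2}\left(1+\frac{NK}S\right)$ | $\frac N{\varepsilon^2}\left(1+\frac{NK}S\right)$ |

The precise statements are Theorems 1 and 2. They concern the worst case over stationary Lipschitz sources, with the metric and the horizon known. Their main consequences are the following.

- Limited memory creates a regret term in which the context dimension $D$ is replaced by $2D$. This happens even with i.i.d. contexts and free labels.
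- If purchases are hidden from the arrival process, the rate of [1] can be attained with polynomially less memory than the table of UPCE.
- If purchases are visible, that rate requires the whole table, up to logarithmic factors.
- Purchase rules determined by the contexts alone, such as those of [1], incur the rate for visible purchases on some fixed context sequence.

The lower bounds apply to every use of the memory, including storing or compressing images. They also allow the IMS to combine the classifiers' outputs arbitrarily.

Section II reviews related work and Section III gives the model. Section IV presents the algorithm and Section V the lower bounds. Section VI evaluates the rates. Sections VII and VIII contain the discussion and conclusion.

## II. Related Work

### A. Related Work on Costly Labels and Contexts

Label efficient prediction originates in [2], [3]. Recent selective sampling methods save labels on easy streams [4], [5], but place no limit on memory. Hopkins et al. [6] study active learning with bounded memory through queries richer than labels. Partitioning a metric space of contexts is standard [1], [7], [8]. The part of our result that survives when memory is unlimited follows from the standard arguments of that literature.

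### B. Related Work on Experts With Bounded Memory

Shamir [9] proved memory lower bounds for finding one biased coordinate among many. For experts without contexts and with free feedback, Srinivas et al. [10] identified the regret rate $\sqrt{KT/S}$ for stochastic streams. Following [11], Peng and Rubinstein [12] attained this rate against oblivious adversaries and showed that adaptively chosen losses require more memory.

The stochastic rate is the case $N=1$, $c=0$ of our result. Testing experts in groups that fit in memory is an idea from this line of work. Our algorithm adds a schedule for sharing memory among contexts. Our separation also has a different origin from that of [12]: the source is fixed, and only the contexts react.

### C. Related Work on Interleaved Learning Tasks

Braverman, Garg and Woodruff [13] introduced an information measure that charges a streaming algorithm for retaining information, and applied it to interleaved coin problems. Brown, Bun and Smith [14] obtained memory–sample lower bounds that are quadratic in the number of interleaved subproblems, for learning to constant error from labeled examples. These are the closest predecessors of our lower bound on images.

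Lemma 6 below is the telescoping inequality behind [13], and Lemma 5 is of the type used in [9], [15]. We combine them to obtain the joint dependence on $N$, $K$ and $\varepsilon$. For the label bound, we measure retention in purchases instead of time slots, where the learner chooses the purchases after seeing the classifiers' outputs. To our knowledge, the tradeoff in Table I and the separation between its rows are new.

## III. Problem Formulation

### A. System Model

The classifiers are indexed by $\mathcal F=\{1,\dots,K\}$, with $K\ge2$. Each slot $t=1,\dots,T$ proceeds as follows.

1. The arrival process selects a context $x(t)\in\mathcal X$.
2. The classifiers' outputs $\sigma(t)\in\{-1,1\}^K$, called *votes*, and the label $y(t)\in\{-1,1\}$ are drawn from a law $J_{x(t)}$. Given $x(t)$, this draw is independent of the past.
3. The IMS sees $x(t)$ and $\sigma(t)$. It chooses a prediction $\hat y(t)\in\{-1,1\}$ and a purchase decision $a(t)\in\{0,1\}$.
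4. If $a(t)=1$, the IMS pays $c\ge0$ and sees $y(t)$.
5. The IMS replaces its state $M_{t-1}\in\{0,1\}^S$ by $M_t$.

Here $S\ge1$, the state $M_0$ is fixed, and the state is the only record of the past. The rules of the IMS may depend on $t,T,K,c,S$ and the context space. They may use fresh random bits and unlimited computation within a slot.

Showing the image itself to the IMS would not change our bounds. The algorithm ignores it, and in the lower bound the image is simply the vote vector.

### B. Contexts and Accuracies

Let $(\mathcal X,d)$ be a totally bounded metric space. Let $N(\varepsilon)$ be the largest size of a subset whose pairwise distances are at least $\varepsilon$. We call the kernel $J=(J_x)$ the *source*. The accuracy of classifier $f$ is $\pi_f(x):=J_x(\sigma_f=y)$.

*Assumption 1:* $|\pi_f(x)-\pi_f(x')|\le d(x,x')$ for all $f,x,x'$.

The Hölder model of [1] with $0<\alpha\le1$ corresponds to $d(x,x')=L\|x-x'\|^\alpha$ on $[0,1]^D$.

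### C. Arrival Processes

A *reactive* process chooses $x(t)$ from its own randomness and all earlier contexts, votes, labels, predictions and purchase decisions. A *blind* process may use all of these except the purchase decisions. Fixed sequences and i.i.d. contexts are blind, and every blind process is reactive.

### D. The Regret and the Critical Accuracy

As in [1], the regret is
$$R(T):=\mathrm E\sum_{t=1}^T\Big[\max_f\pi_f(x(t))-\mathbf 1\{\hat y(t)=y(t)\}+c\,a(t)\Big].$$
Let $\mathcal R_{\rm bl}(S)$ be the infimum, over systems with $S$ bits, of the supremum of $R(T)$ over blind processes and sources satisfying Assumption 1. Define $\mathcal R_{\rm re}(S)$ in the same way for reactive processes.

For $\varepsilon\in(0,1]$ and $N=N(\varepsilon)$, put
$$T_{\rm bl}(\varepsilon,S):=\frac N{\varepsilon^2}\Big(1+\frac{NK}S\Big)+\frac{cN}{\varepsilon^3}\Big(1+\frac KS\Big),\tag{1}$$
$$T_{\rm re}(\varepsilon,S):=\frac N{\varepsilon^2}\Big(1+\frac{NK}S\Big)+\frac{cN}{\varepsilon^3}\Big(1+\frac{NK}S\Big).\tag{2}$$
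For $\bullet\in\{{\rm bl},{\rm re}\}$, call $\varepsilon$ *feasible* for $S$ if $N(\varepsilon)\le S$ and $T_\bullet(\varepsilon,S)\le T$. The *critical accuracy* $\varepsilon_\bullet(S)$ is the infimum of the feasible values, or $1$ if there are none.

Throughout, $w:=\lceil\log_2(2KT)\rceil\ge2$. Other logarithms are natural, as are the units of entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $w$.

## IV. Staggered Sweep Contextual Experts

The algorithm, *Staggered Sweep Contextual Experts* (SSCE), keeps a few numbers permanently for each cell. The counters needed to compare classifiers are kept in shared buffers. A cell borrows a buffer during a randomly placed window and buys labels only then.

Fix an $\varepsilon$ that is feasible for $S$, so that $N=N(\varepsilon)\le\min\{S,T\}$. Take an $\varepsilon$-separated set of size $N$ and assign each context to its nearest point, breaking ties in a fixed order. By maximality, the resulting $N$ cells have diameter at most $2\varepsilon$. Set
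$$\begin{aligned}\text{blind:}&\quad k=\min\{K,S\},&&W=\lceil Nk/S\rceil,\\ \text{reactive:}&\quad k=\min\{K,\lfloor S/N\rfloor\},&&W=1.\end{aligned}$$
Split $\mathcal F$ into $G=\lceil K/k\rceil$ groups of size at most $k$. There are
$$B=\min\{N,\lceil2N/W\rceil+2w\}$$
buffers, each with $k$ counters.

Let $\bar r$ be the least nonnegative integer with $2^{\bar r}\ge\varepsilon^{-2}$. The arrivals to each cell are divided into epochs $r=0,\dots,\bar r$. Epoch $r$ consists of $W$ windows of $G2^r$ arrivals to that cell. During one window, the groups are tested in turn on $2^r$ labels each. The *champion* is the classifier with the most correct votes among those tested so far in that window.

```text
Initially every incumbent is classifier 1 and all buffers are free.
for t = 1,...,T:
    p = cell of x(t); predict with the incumbent of p
    if halted, or p has finished its last epoch: go to next slot
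    increment the arrival count of p; let r be its epoch
    if this arrival opens the epoch:
        draw U_p uniformly from {1,...,W}; clear the champion
    if this arrival lies in window U_p:
        if it opens the window:
            take a free buffer; if none, halt and go to next slot
        buy the label; update the counters of the current group
        if that group has now had 2^r labels:
            update the champion and its score; reset the counters
        if it closes the window: release the buffer
    if this arrival closes the epoch: incumbent = champion
```

*Fig. 1. Pseudocode for SSCE. After halting, SSCE continues to predict but buys no labels.*

The champion is installed only when the epoch ends. This prevents the predictions from revealing which window is in use.

### A. Regret Bound for SSCE

*Lemma 1:* SSCE uses at most $7w^2S$ bits.

*Proof:* Each cell stores an arrival count, a window index, an incumbent, a champion, its score and a buffer pointer. The arrival count determines the epoch, window and group. Since $W,B\le N\le T$, each stored number fits in a word of $w$ bits, as does each counter.

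In the blind case,
$$Bk\le(2N/W+1+2w)k\le(2w+3)S.$$
In the reactive case, $Bk\le S$. Including the halting flag, the number of words is at most $6N+Bk+1\le(2w+10)S\le7wS$. ∎

*Lemma 2:* With the reactive parameters, SSCE never halts. With the blind parameters and a blind process, it halts with probability at most $1/(2T)$.

*Proof:* If $B=N$, a cell requesting a buffer always finds one. This covers the reactive parameters.

Otherwise, consider the version of SSCE with unlimited buffers. It agrees with SSCE until SSCE halts. Its predictions depend on an epoch's window index only after that epoch ends, and a blind process observes nothing else that depends on the index. Votes and labels are generated whether or not they are bought. We therefore obtain the same joint law by drawing each index at the end of its epoch, or after slot $T$ if the epoch is unfinished, and computing the champion from the corresponding window.

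Condition on everything generated in this way before slot $t$. The indices of unfinished epochs are independent and uniform. A cell holds a buffer only if its epoch is unfinished and its index is the window of its latest arrival. Thus the number $X$ of occupied buffers is dominated by a binomial variable with parameters $N$ and $1/W$. Hence
$$\mathrm P(X\ge B)\le2^{-B}\,\mathrm E\,2^X\le2^{-B}e^{N/W}\le2^{-2w}.$$
A union bound over $t$ completes the proof. ∎

*Lemma 3:* Under any reactive process, the following holds with probability at least $1-1/(2T)$. For every cell and every $r$, the incumbent installed after epoch $r$ is within $4\varepsilon+2\sqrt{2w2^{-r}}$ of the best accuracy at every context of that cell.

*Proof:* Fix a cell and a classifier $f$. List the quantities $\mathbf 1\{\sigma_f(t)=y(t)\}-\pi_f(x(t))$ along the arrivals to the cell, padding with zeros to length $T$. They are martingale differences, each lying in a predictable interval of length one.

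By the Azuma–Hoeffding inequality, a given block of $m$ consecutive terms has a sum larger than $\sqrt{2wm}$ in absolute value with probability at most $2e^{-4w}$. There are at most $NKT^2\le KT^3$ choices of cell, classifier and block. So with probability at least $1-1/(2T)$, no such deviation occurs.

In that event, every empirical accuracy in epoch $r$ is within $2\varepsilon+\sqrt{2w2^{-r}}$ of the corresponding true accuracy at every context of the cell. The empirical maximizer loses at most twice this amount. ∎

**Theorem 1:** Under Assumption 1, for $\bullet\in\{{\rm bl},{\rm re}\}$,
$$\mathcal R_\bullet(7w^2S)\le48\sqrt w\;T\,\varepsilon_\bullet(S).$$

*Proof:* If no value is feasible, follow classifier 1 and buy nothing. The regret is then at most $T$. Otherwise, run SSCE with a feasible $\varepsilon$.

The failure events of Lemmas 2 and 3 contribute at most $1$ to the expected prediction regret. Outside them, an arrival in epoch $r$ costs at most $4\varepsilon+4\sqrt{w2^{-r}}$, which holds trivially for $r=0$. An arrival after the last epoch costs at most $(4+3\sqrt w)\varepsilon$.

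Since $2^{\bar r}\le2\varepsilon^{-2}$, we have $\sum_{r\le\bar r}2^{r/2}\le5/\varepsilon$, and at most $4NG/\varepsilon^2$ labels are bought on any run. Therefore
$$R(T)\le1+7\sqrt w\,\varepsilon T+\frac{20\sqrt w\,NWG}\varepsilon+\frac{4cNG}{\varepsilon^2}.\tag{3}$$

In the blind case, either $G=1$ and $W\le1+NK/S$, or $W=N$ and $G\le2K/S$. Also $G\le1+K/S$. In the reactive case, $W=1$ and $G\le1+2NK/S$. So $WG\le2(1+NK/S)$ in both cases.

The last two terms of (3) thus sum to at most $40\sqrt w\,\varepsilon\,T_\bullet(\varepsilon,S)\le40\sqrt w\,\varepsilon T$. Feasibility also gives $1\le\varepsilon T$. Apply Lemma 1 and take the infimum over feasible $\varepsilon$. ∎

*Remark 1:* The parameter $W$ appears in the prediction regret in (3), but not in the label cost. Sharing buffers makes a cell wait, while allowing each of its labels to evaluate many classifiers.

## V. Lower Bounds for Every Stream Mining Algorithm

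### A. Sources and Arrival Processes

Fix $\varepsilon\in(0,1]$, an $\varepsilon$-separated set $\mathcal P$ of size $N=N(\varepsilon)$, and $0<\gamma\le\varepsilon/2$. A parameter $\theta\in\{0,1,\dots,K\}^{\mathcal P}$ defines a source as follows. If $d(x,p)<\varepsilon/2$ and $\theta_p\ne0$, then $J_x$ has density
$$1+\gamma\big(1-2d(x,p)/\varepsilon\big)\,\sigma_{\theta_p}y$$
with respect to the uniform law on $\{-1,1\}^{K+1}$. Elsewhere $J_x$ is uniform. The balls are disjoint, and
$$\pi_f(x)=\tfrac12+\tfrac\gamma2\max_{p:\theta_p=f}\big(1-2d(x,p)/\varepsilon\big)_+,$$
where an empty maximum is zero. So Assumption 1 holds. The votes alone are uniform under every such source.

We call $p$ *null* if $\theta_p=0$. For null $p$, let $\theta^{p,f}$ be $\theta$ with $\theta_p$ changed to $f$. Under the prior, the coordinates of $\theta$ are independent. Each is $0$ with probability $1/2$ and is otherwise uniform on $\mathcal F$.

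For an integer $0\le n\le N/4$, define the process $\mathsf A_n$. It keeps the ordered list of the contexts of the last $n$ purchases, or of all purchases if there have been fewer. These contexts are *frozen*. The next context is uniform among the unfrozen points of $\mathcal P$. The process $\mathsf A_0$ is i.i.d., and every $\mathsf A_n$ is reactive.

The prior and the process will not depend on the IMS. We may therefore fix all its random bits and assume that it is deterministic. All random variables below then have finite range.

Let $Z_t$ consist of $M_t$ and the frozen list after slot $t$. Let $Z_t^p$ equal $Z_t$ if $p$ is unfrozen in $Z_t$, and a dummy symbol otherwise. Write $\mathrm P_\theta(V)$ for the law of a variable $V$ under $\theta$. Define
$$\Delta:=\max_{0\le t<T}\frac1{NK}\,\mathrm E_{\rm prior}\sum_{p\text{ null}}\sum_{f\in\mathcal F}\mathrm{KL}\big(\mathrm P_\theta(Z_t^p)\,\|\,\mathrm P_{\theta^{p,f}}(Z_t^p)\big).$$
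Let $Q$ be the number of purchases. Write $\bar Q$ and $\bar R$ for the prior averages of $\mathrm E_\theta Q$ and $R(T)$.

*Lemma 4:* Under $\mathsf A_n$,
$$\bar R\ge c\bar Q+\gamma T\big(\tfrac1{28}-\sqrt\Delta\big)_+.\tag{4}$$
Under $\mathsf A_0$, we also have
$$\bar R\ge\gamma T\big(\tfrac1{14}-\sqrt{S/(2N)}\big).\tag{5}$$

*Proof:* Fix $t$. Given $Z_{t-1}=z$ and $x(t)=p$, the prediction is a function of uniform votes. Put $g_f=\mathrm E[\hat y\sigma_f]$. Bessel's inequality gives $\sum_fg_f^2\le1$, so $K^{-1}\sum_fg_f\le1/\sqrt2$.

Let $\rho_p(z)$ be the probability that $x(t)=p$. It is zero for frozen $p$ and lies in $[1/N,2/N]$ otherwise. If $\theta_p=f$, the contribution of $p$ to the conditional prediction regret is
$$u_{p,f}(z)=\rho_p(z)\,\gamma(1-g_f)/2\in[0,\gamma\rho_p(z)].$$
A null context contributes zero. In particular, the prediction regret is nonnegative. Moreover $K^{-1}\sum_fu_{p,f}\ge\gamma\rho_p/7$, and $u_{p,f}(Z_{t-1})$ is a function of $Z^p_{t-1}$.

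The prior probability of $\theta^{p,f}$ is $1/K$ times that of $\theta$. So the average prediction regret in slot $t$ is
$$\mathrm E_{\rm prior}\sum_{p\text{ null}}\frac1K\sum_f\mathrm E_{\theta^{p,f}}u_{p,f}\ \ge\ \frac\gamma7\,\mathrm E\sum_{p\text{ null}}\rho_p-\frac{2\gamma}{NK}\,\mathrm E_{\rm prior}\sum_{p\text{ null}}\sum_f\mathrm{TV}_{p,f},$$
where $\mathrm{TV}_{p,f}$ is the total variation distance between the two laws of $Z^p_{t-1}$.

On average at least $N/2-n\ge N/4$ null contexts are unfrozen, so the first term is at least $\gamma/28$. The averaging operation $(NK)^{-1}\mathrm E_{\rm prior}\sum_{p\text{ null}}\sum_f$ has total mass $1/2$. By the Pinsker and Cauchy–Schwarz inequalities, the subtracted term is at most $\gamma\sqrt\Delta$. Summing over $t$ proves (4).

For (5), independence of the coordinates gives $\sum_pI(\theta_p;M_{t-1})\le H(M_{t-1})\le S$. If $\theta_p$ and $M_{t-1}$ were independent, context $p$ would contribute at least $\gamma/(14N)$. By Pinsker's inequality, its actual contribution is smaller by at most $(\gamma/N)\sqrt{I(\theta_p;M_{t-1})/2}$. Sum over $p$ using Cauchy–Schwarz, and then over $t$. ∎

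### B. Two Information Inequalities

*Lemma 5:* Let $\omega$ have law $\mathrm P$. Suppose $\xi=\xi(\omega)\in[-1,1]^K$ satisfies $\mathrm E\,e^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$. Let $\mathrm P_f$ have density $1+\gamma\xi_f$ with respect to $\mathrm P$, where $0<\gamma\le1/2$.

(a) If $V$ is generated from $\omega$ by the same channel under both laws, then
$$\mathrm{KL}(\mathrm P(V)\|\mathrm P_f(V))\le\gamma^2\,\mathrm E\big[\mathrm E[\xi_f\mid V]^2\big].$$

(b) Every law $\nu$ of $\omega$ satisfies $\|\mathrm E_\nu\xi\|^2\le2\,\mathrm{KL}(\nu\|\mathrm P)$.

*Proof:* The hypothesis implies $\mathrm E\xi=0$. The likelihood ratio of $V$ is $1+\gamma\mathrm E[\xi_f\mid V]$. Part (a) follows from $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$.

The variational formula for divergence gives $\langle v,\mathrm E_\nu\xi\rangle\le\mathrm{KL}(\nu\|\mathrm P)+\|v\|^2/2$. Taking $v=\mathrm E_\nu\xi$ proves (b). ∎

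We apply this lemma at a null context $p$, with
$$\omega_s=(x(s),\sigma(s),y(s)),\qquad\xi_s^p=\mathbf 1\{x(s)=p\}\,y(s)\sigma(s).$$
Given the past and $x(s)$, the vector $\xi_s^p$ is either zero or uniform on $\{-1,1\}^K$. So the hypothesis holds given the past, with or without conditioning on $x(s)$. Changing $\theta$ to $\theta^{p,f}$ multiplies the conditional law of $\omega_s$ by $1+\gamma\xi^p_{s,f}$.

*Lemma 6:* Every finite Markov chain $X_0,\dots,X_l$ satisfies
$$\sum_{i=1}^lI(X_i;X_l\mid X_{i-1})\le H(X_l).$$

*Proof:* The $i$th term equals $H(X_l\mid X_{i-1})-H(X_l\mid X_i)$, and the sum telescopes. ∎

### C. Bounds on the Divergence

The first bound does not involve memory.

*Lemma 7:* Under $\mathsf A_n$, $\Delta\le\gamma^2\bar Q/N$.

*Proof:* The states are functions of the observations $V=(x(s),\sigma(s),a(s)y(s))$, $s\le T$. For null $p$, the conditional mean of $\xi_s^p$ given the observations through slot $s$ vanishes unless a label is bought at $p$ in that slot. By the chain rule and Lemma 5(a), the divergence for $(p,f)$ is at most $\gamma^2$ times the expected number of purchases at $p$. Sum over $p$ and $f$. ∎

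The next bound reflects waiting. Information about an image must stay in memory until its context returns before it can be combined with further evidence.

*Lemma 8:* Under $\mathsf A_0$,
$$\Delta\le\frac{2\gamma^2S}{NK}\Big(\frac TN+1\Big).$$

*Proof:* Fix $\theta$ and $t$. The law of the contexts does not depend on the source. By convexity of divergence, we may condition on the contexts and average afterwards. Under this conditioning, $(M_s)$ is a Markov chain. For $s\le\tau$, let
$$h(s,\tau):=I(M_s;M_\tau\mid M_{s-1}),$$
computed under $\theta$. This depends only on the contexts through slot $\tau$. Lemma 6 gives
$$\sum_{s\le\tau}h(s,\tau)\le S.\tag{6}$$

Let a null context $p$ be visited at times $t_1<\dots<t_m\le t$, and put $t_{m+1}=t+1$. The sequence $M_{t_1-1},\dots,M_{t_{m+1}-1}$ ends with $M_t$. It is Markov under both $\theta$ and $\theta^{p,f}$, with the same initial law. Its $i$th transition involves exactly one slot with context $p$.

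The chain rule, both parts of Lemma 5, and data processing give
$$\begin{aligned}\sum_f\mathrm{KL}\big(\mathrm P_\theta(M_t)\|\mathrm P_{\theta^{p,f}}(M_t)\big)&\le2\gamma^2\sum_{i=1}^mI(\omega_{t_i};M_{t_{i+1}-1}\mid M_{t_i-1})\\&\le2\gamma^2\sum_{i=1}^mh(t_i,t_{i+1}-1).\end{aligned}$$

The last sum is defined and nonnegative for non-null contexts too. Let $\ell_\tau(p)$ be the last visit to $p$ through slot $\tau$, and read a term as zero if there is no such visit. Adding the sums over all $p$ gives
$$\sum_{\tau=1}^{t-1}h\big(\ell_\tau(x(\tau+1)),\tau\big)+\sum_ph(\ell_t(p),t).$$
Different contexts have different last visits, and $x(\tau+1)$ is uniform given the earlier contexts. By (6), each term of the first sum has expectation at most $S/N$, and the second sum is at most $S$. ∎

The last bound charges only for purchases. Under $\mathsf A_n$, information about a labeled image must survive $n$ further purchases before its context can return.

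*Lemma 9:* Under $\mathsf A_n$,
$$\Delta\le\frac{2\gamma^2}{NK}\left[\bar Q\Big(\frac S{n+1}+4\log(2NT)\Big)+2\right].$$

*Proof:* Fix $\theta$. Expectations and information quantities are taken under $\theta$. Let $b(s)=x(s)$ if a label is bought in slot $s$, and $b(s)=\varnothing$ otherwise. If the $i$th purchase occurs in slot $\tau_i$, set
$$Y_i^-=(\tau_i,Z_{\tau_i-1},b(\tau_i)),\qquad Y_i=(\tau_i,Z_{\tau_i}).$$
If there is no $i$th purchase, set these variables and $\omega_{\tau_i}$ equal to a symbol $\partial$.

Given $Z_{s-1}$, the run from slot $s$ onward is independent of the earlier slots, and in particular of the number of earlier purchases. Hence $Y_1^-,Y_1,Y_2^-,Y_2,\dots$ is a Markov chain. For a purchase in slot $s$, let $Y^{(s)}$ be the time and state after $n$ further purchases, or $\partial$ if they do not occur. Thus $Y^{(\tau_i)}=Y_{i+n}$.

*Step 1: Skipping the frozen periods.* Fix a null $p$ and define
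$$V_s=\begin{cases}(1,Y^{(s)})&\text{if }b(s)=p,\\(0,(s,Z_s))&\text{otherwise.}\end{cases}$$
Form a record that starts with $V_1$. After an entry containing a time $s'<T$, append $V_{s'+1}$. Stop on reaching time $T$ or $\partial$. The record lists exactly those states $Z_t$, $t\ge1$, in which $p$ is unfrozen. It therefore determines every $Z_t^p$.

The record is Markov under both $\theta$ and $\theta^{p,f}$. Given $Z_{s-1}$, the channel from $\omega_s$ to $V_s$ is the same under both sources, because $p$ cannot arrive while it is frozen.

On $\{b(s)\ne p\}$ we have $\mathrm E[\xi_s^p\mid Z_{s-1},V_s]=0$. Indeed, either $x(s)\ne p$, or the label is an independent fair sign that is never used. The chain rule and Lemma 5(a) now give, for every $t$,
$$\sum_f\mathrm{KL}\big(\mathrm P_\theta(Z_t^p)\|\mathrm P_{\theta^{p,f}}(Z_t^p)\big)\le\gamma^2\sum_{s=1}^T\mathrm E\Big[\mathbf 1\{b(s)=p\}\big\|\mathrm E[\xi_s^p\mid Z_{s-1},V_s]\big\|^2\Big].\tag{7}$$

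*Step 2: Separating selection from retention.* Put $q_{s,p}=\mathrm P(b(s)=p\mid Z_{s-1})$. For any purchase in slot $s$, define
$$\kappa_s=\mathrm{KL}\Big(\mathrm P(\omega_s\mid Z_{s-1},b(s),Y^{(s)})\,\Big\|\,\mathrm P(\omega_s\mid Z_{s-1},b(s))\Big).$$
The variable $b(s)$ is a function of $(Z_{s-1},\omega_s)$. So on $\{b(s)=p\}$, replacing the second law by $\mathrm P(\omega_s\mid Z_{s-1})$ adds exactly $\log(1/q_{s,p})$ to the divergence. By Lemma 5(b), the squared norm in (7) is at most $2\kappa_s+2\log(1/q_{s,p})$.

Sum (7) over null $p$, and add the corresponding nonnegative terms for the other contexts. Given $Z_{s-1}$ and $b(s)$, conditioning on the number of earlier purchases does not change the joint law of $(\omega_s,Y^{(s)})$. We may therefore index the terms $\kappa_s$ by purchases. The total is at most $2\gamma^2(\Sigma_1+\Sigma_2)$, where
$$\Sigma_1=\sum_{s,p}\mathrm E\Big[q_{s,p}\log\frac1{q_{s,p}}\Big],\qquad\Sigma_2=\sum_{i=1}^TI(\omega_{\tau_i};Y_{i+n}\mid Y_i^-).$$

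*Step 3: Bounding the two sums.* For $q\ge0$ and $A>0$,
$$q\log(1/q)\le q\log A+1/A.\tag{8}$$
Taking $A=NT$ gives $\Sigma_1\le\mathrm EQ\,\log(NT)+1$.

For $i\le l\le i+n$, data processing bounds the $i$th term of $\Sigma_2$ by $I(Y_i;Y_l\mid Y_i^-)$. Average over these $n+1$ values of $l$, noting that $Y_l=\partial$ for $l>T$. Lemma 6, applied to the chain $Y_1^-,Y_1,\dots,Y_l$, yields
$$\Sigma_2\le\frac1{n+1}\sum_{l=1}^T\sum_{i\le l}I(Y_i;Y_l\mid Y_i^-)\le\frac1{n+1}\sum_{l=1}^TH(Y_l).$$

Apart from $\partial$, the variable $Y_l$ takes at most $\Omega=T2^S(N+1)^n$ values, whose total probability is $q_l=\mathrm P(Q\ge l)$. Apply (8) to each of them with $A=\Omega T$. The value $\partial$ contributes $-(1-q_l)\log(1-q_l)\le q_l$. Hence
$$H(Y_l)\le q_l\big(1+\log(\Omega T)\big)+1/T.$$
Since $\sum_lq_l=\mathrm EQ$,
$$\Sigma_2\le\mathrm EQ\Big(\frac S{n+1}+\log(N+1)+2\log T+1\Big)+1.$$
Add the bound on $\Sigma_1$, average over the prior, and divide by $NK$. ∎

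### D. The Regret Lower Bound

**Theorem 2:** For every totally bounded $(\mathcal X,d)$, all $K\ge2$, $c\ge0$, $S,T\ge1$, and $\bullet\in\{{\rm bl},{\rm re}\}$,
$$\mathcal R_\bullet(S)\ge\frac{T\,\varepsilon_\bullet(400S)}{28000\,\log^{1/3}(eT)}.$$
The blind bound already holds for i.i.d. contexts.

*Proof:* Take $0<\varepsilon<\varepsilon_\bullet(400S)$. Put $\lambda=\log(eT)$ and $\gamma=\varepsilon/(500\lambda^{1/3})$. It suffices to show that $\bar R\ge\gamma T/56$ under a process chosen from the parameters alone. We use $\mathsf A_0$ except in case 5 below.

If $N>400S$, the claim follows from (5). So suppose $N\le400S$. Infeasibility then gives $T_\bullet(\varepsilon,S)\ge T_\bullet(\varepsilon,400S)>T$. Hence one of the four terms obtained by expanding (1) or (2) exceeds $T/4$.

Assume for a contradiction that $\bar R<\gamma T/56$. By (4), $c\bar Q\le\gamma T$ and $\Delta>56^{-2}$. Take the first of the following cases that applies. Outside case 1 we have $N\le T$, and so $\log(2NT)\le2\lambda$.

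1. If $N/\varepsilon^2>T/4$, Lemma 7 gives $\Delta\le\gamma^2T/N\le4/500^2$.
2. If $cN/\varepsilon^3>T/4$, Lemma 7 gives $\Delta\le\gamma^3T/(cN)\le4/500^3$.
3. If $N^2K/(S\varepsilon^2)>T/4$, Lemma 8 gives $\Delta\le4\gamma^2ST/(N^2K)\le16/500^2$.
4. In the blind model, if $cNK/(S\varepsilon^3)>T/4$, Lemma 9 with $n=0$ gives
$$\Delta\le\frac{18\lambda\gamma^3ST}{cNK}+2\gamma^2\le\frac{72}{500^3}+\frac2{500^2}.$$
5. In the reactive model, if $cN^2K/(S\varepsilon^3)>T/4$, take $n=\lfloor N/4\rfloor$. Since $N\le400S$, we have $S/(n+1)+8\lambda\le3204\lambda S/N$. Lemma 9 gives
$$\Delta\le\frac{6408\lambda\gamma^3ST}{cN^2K}+2\gamma^2\le\frac{25632}{500^3}+\frac2{500^2}.$$

Each bound is smaller than $56^{-2}$, a contradiction. Finally, let $\varepsilon$ increase to $\varepsilon_\bullet(400S)$. ∎

*Remark 2:* Because the random bits were fixed in advance, Theorem 2 also holds if the IMS can reread an unlimited random string that is not charged to its memory.

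## VI. Rates for Specific Context Spaces

### A. Hölder Accuracies

*Corollary 1:* Let $\mathcal X=[0,1]^D$ and $d(x,x')=L\|x-x'\|^\alpha$, with $L>0$, $D\ge1$ and $\alpha\in(0,1]$ fixed. Put
$$\delta=T^{-\frac\alpha{2\alpha+D}}+\Big(\frac cT\Big)^{\frac\alpha{3\alpha+D}}+S^{-\frac\alpha D}+\Big(\frac K{ST}\Big)^{\frac\alpha{2\alpha+2D}}.$$
Then, uniformly in $T,K,c,S$,
$$\mathcal R_{\rm bl}(S)=\tilde\Theta\left(T\min\Big\{1,\ \delta+\Big(\frac{cK}{ST}\Big)^{\frac\alpha{3\alpha+D}}\Big\}\right),$$
$$\mathcal R_{\rm re}(S)=\tilde\Theta\left(T\min\Big\{1,\ \delta+\Big(\frac{cK}{ST}\Big)^{\frac\alpha{3\alpha+2D}}\Big\}\right).$$

*Proof:* Here $N(\varepsilon)\asymp\varepsilon^{-D/\alpha}$ on $(0,1]$. Solve $N(\varepsilon)\le S$, and require each term of (1) or (2) to be at most $T$. This shows that $\varepsilon_\bullet(S)$ equals the displayed minimum up to constants. Theorem 2 gives the lower bounds.

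If $S\ge7w^2$, apply Theorem 1 with $\lfloor S/(7w^2)\rfloor$ in place of $S$. Every exponent of $1/S$ is at most one, so this loses a factor $O(w^2)$. If $S<7w^2$, the trivial bound $T$ suffices, since $\delta\ge1/(7w^2)$. ∎

*Corollary 2:* In the setting of Corollary 1, fix $c>0$ and let $K$ be at most polynomial in $T$. Up to logarithmic factors, the least memory that permits regret $\tilde O(T^{(2\alpha+D)/(3\alpha+D)})$ is
$$\begin{aligned}&T^{\frac D{3\alpha+D}}+K\,T^{\frac{D-\alpha}{3\alpha+D}}&&\text{for blind arrivals},\\&K\,T^{\frac D{3\alpha+D}}&&\text{for reactive arrivals}.\end{aligned}$$

*Proof:* Require each term of Corollary 1 to be $\tilde O(T^{-\alpha/(3\alpha+D)})$ and solve for $S$. In the blind case, the last term asks for $S\gtrsim K$. This is implied by the displayed requirement because $D\ge\alpha$. ∎

The reactive requirement is the size of the table kept by UPCE. Table II gives an example in which blind arrivals require only its square root.

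**Table II. Minimax regret, up to logarithms, for $\alpha=D=c=1$ and $K=T^{1/4}$**

| Memory $S$ | Blind | Reactive |
|---|---|---|
| $T^{1/8}$ | $T^{7/8}$ | $T^{7/8}$ |
| $T^{1/4}$ | $T^{3/4}$ | $T^{4/5}$ |
| $T^{3/8}$ | $T^{3/4}$ | $T^{31/40}$ |
| $T^{1/2}$ or more | $T^{3/4}$ | $T^{3/4}$ |

### B. Finitely Many Unrelated Contexts

Let $\mathcal X$ consist of $N$ points at mutual distance one, so that Assumption 1 imposes no restriction. For $S\ge7w^2N$, Theorems 1 and 2 give
$$\mathcal R_{\rm bl}(S)=\tilde\Theta\left(\min\Big\{T,\ \sqrt{NT}+N\sqrt{\frac{KT}S}+\Big(cN\Big(1+\frac KS\Big)\Big)^{1/3}T^{2/3}\Big\}\right).$$
For reactive arrivals, replace $1+K/S$ by $1+NK/S$. If $S<N/400$, inequality (5) with $\varepsilon=1$ and $\gamma=1/2$ gives linear regret.

## VII. Discussion

### A. Deterministic Control Functions

UPCE and APCE decide when to buy labels from the time and the context history alone. Under a memory limit, this property can be costly.

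*Corollary 3:* Suppose an IMS has $S$ bits, and each $a(t)$ is a fixed function of $x(1),\dots,x(t)$. Then the reactive lower bound of Theorem 2 holds for its worst-case regret over sources and nonrandom context sequences.

*Proof:* For this IMS, the entire context sequence of $\mathsf A_n$ can be generated before $\theta$, the votes, the labels or the random bits of the IMS are drawn. The quantity $\bar R$ is therefore an average of regrets on nonrandom sequences. ∎

In the second row of Table II, every such system has worst-case regret at least $T^{4/5}$ up to logarithms. SSCE achieves $\tilde O(T^{3/4})$ on every fixed sequence.

### B. Experts Versus Bandits

Take the Hölder model with $c=0$ and $K\le T$. At $S=(T/K)^{D/(2\alpha+D)}$, Corollary 1 gives average regret $\tilde\Theta((K/T)^{\alpha/(2\alpha+D)})$. This is the contextual bandit rate without a margin condition [7]. As $S$ grows to $KT^{D/(2\alpha+D)}$, the polynomial dependence on $K$ disappears. The worst-case benefit of observing every classifier's reward is thus determined by the memory available to record it.

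### C. Limitations

The bounds leave logarithmic gaps, and SSCE needs the metric and the horizon. The hard sources use images of $K$ bits. If images are known to be much shorter than the number of classifiers, storing images may be cheaper than storing counters, and our lower bound need not apply to that restricted class. Margin conditions and drifting sources are not covered.

## VIII. Conclusion

For stationary sources with Lipschitz accuracies, we determined the minimax tradeoff among memory, label cost and regret in the contextual experts problem, up to logarithmic factors. With free labels, dividing the memory evenly among contexts attains the optimal rate. With costly labels, sharing it on a random schedule can be polynomially better. In the worst case, that improvement disappears when the arrival process can observe the purchases.
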